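# Sharp Constants for Competing with Dynamic Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao and Zhou [2020] showed that one gradient per iteration suffices for a dynamic regret bound that adapts to the path-length $C_T$, the temporal variability $V_T$ and the prediction error $D_T$. We determine how far this bound can be improved for 1-Lipschitz convex losses on the Euclidean unit ball, with one exact subgradient per iteration and unrestricted dimension. With their best possible leading constants, its two main terms are $\sqrt{D_T(1+C_T)}$ and $(\frac32 D_TTV_T)^{1/3}$. The lower bounds hold for randomized learners that know budgets on all three quantities. A single deterministic learner, which knows no budget but is not computationally efficient, attains both terms within a factor $1+\varepsilon$, up to additive errors of order $(1+C_T)\log T$ and $\sqrt{D_T}+\log T$ respectively. Under a variability budget alone, we obtain the exact minimax regret for every horizon. We also show that the path-length constant rises from $1$ to $\sqrt2$ when arbitrary comparators replace the minimizers.

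## 1 INTRODUCTION

In Online Convex Optimization (OCO), a learner selects decisions $x_1,\dots,x_T$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_t)$ for convex functions $f_t$ that it does not know beforehand. We consider first-order feedback, where the learner observes $f_t(x_t)$ and one subgradient $g_t$ at $x_t$. Before acting it may also receive a prediction $M_t$ of $g_t$ [Rakhlin and Sridharan, 2013], with total error

$$D_T=\sum_{t=1}^T\|g_t-M_t\|^2 .$$

In a changing environment, performance is measured against the minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$ by the *dynamic regret*

$$\mathbf{Reg}^d_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^Tf_t(x_t^*).$$

The amount of change is described by the *path-length* and the *temporal variability*,

$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)| .$$

Jadbabaie et al. [2015] combined the three quantities in the guarantee

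$$\mathbf{Reg}^d_T\le\widetilde O\Big(\sqrt{1+D_T}+\min\big\{\sqrt{(1+D_T)(1+C_T)},\ ((1+D_T)TV_T)^{1/3}\big\}\Big).\tag{1}$$

Their method inspects entire loss functions. Zhang et al. [2020] obtained (1) with an online ensemble that reads one gradient per iteration, which raises the question of what the best guarantee is under this feedback. The standard lower bounds of these orders do not answer it, because they use either noisy gradients or comparators that are not minimizers.

In this paper, we answer the question down to the leading constants, for 1-Lipschitz losses on the Euclidean unit ball of unrestricted dimension. Let $D\le T$, $C$ and $V$ be budgets on the three quantities.

- Under the budgets $D$ and $C$, the minimax regret is $(1+o(1))\sqrt{D(1+C)}$, provided $(1+C)\ln^2T=o(D)$.
- Under the budgets $D$ and $V$, it is $(1+o(1))(\frac32DTV)^{1/3}$, provided this is much larger than $\sqrt D$ and much smaller than $\sqrt{DT}$.
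- Under the budget $V$ alone, it equals the value of an explicit convex program for every $T\ge2$.
- Ignorance of the budgets does not change these leading constants, as long as the additive terms in Theorem 3 are of lower order. The learner proving this is not efficient.

When all three budgets are imposed, we show in the regime of Corollary 1 that the smaller of the two expressions is within 2.1% of the minimax regret.

## 2 RELATED WORK

We first recall what is known exactly for a fixed comparator, and then turn to moving ones.

### 2.1 STATIC REGRET

Online gradient descent (OGD) has static regret $O(\sqrt T)$ [Zinkevich, 2003]. On the unit ball in dimension at least three, the minimax value is exactly $\sqrt T$ [Abernethy et al., 2008]. For minimizing one nonsmooth function, the hard instances are maxima of affine functions with orthogonal gradients [Nemirovski and Yudin, 1983]. They give the exact optimal error [Drori and Teboulle, 2016], and a random rotation makes them hard for randomized methods [Woodworth and Srebro, 2017]. Our hard instances are a moving version of this construction.

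### 2.2 DYNAMIC REGRET

**Path-length Bound.** Against arbitrary comparators of path-length $P$, the optimal order is $\sqrt{T(1+P)}$ [Zhang et al., 2018]. Recent lower bounds for variants of this problem include those of Aggarwal [2026] and Wang et al. [2026]. Against minimizers, Yang et al. [2016] give lower bounds with noisy feedback, and regret $O(1+C_T)$ with full information. Jacobsen and Orabona [2024] and Jacobsen et al. [2025] reduce dynamic regret to static regret in a space of sequences or a kernel space. Our base algorithm uses that viewpoint.

**Temporal Variability Bound.** Besbes et al. [2015] prove that the order $T^{2/3}V_T^{1/3}$ is optimal with noisy gradients. With full information, $O(1+V_T)$ is attainable [see Campolongo and Orabona, 2021]. The triangular window we use is familiar from sharp minimax estimation of Lipschitz functions [Sacks and Ylvisaker, 1978, Korostelev, 1993].

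**Adaptive Bound.** The closest results are the two proofs of (1) cited above. We know of no earlier determination of the constants in Table 1.

Table 1: Leading constants on the Euclidean unit ball. The middle column specializes the constants displayed in Appendix A of Zhang et al. [2020].

| term | Zhang et al. [2020] | best possible (this paper) |
|---|---|---|
| $\sqrt{D_T(1+C_T)}$ | $3/\sqrt2\approx2.12$ | $1$ |
| $(D_TTV_T)^{1/3}$ | $4^{5/3}\approx10.08$ | $(3/2)^{1/3}\approx1.145$ |
| $\sqrt{TP}$, arbitrary comparators, $1\ll P\ll T$ | not stated | $\sqrt2$ |

## 3 THE SHARP BOUNDS

Throughout, $T\ge2$, norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi$ denotes projection. The losses are convex and 1-Lipschitz, and $\|g_t\|,\|M_t\|\le1$. Our upper bounds hold on every nonempty closed convex $\mathcal X\subseteq\mathbb B$ and do not use function values.

An *instance* fixes the losses, a subgradient at each point, the predictions and the minimizers. On $\mathcal X=\mathbb B\subset\mathbb R^d$, define

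$$\mathcal M_T(D,C,V)=\sup_d\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\,\mathbf{Reg}_T^d .$$

The learner may randomize and knows the budgets. The instance must satisfy $C_T\le C$ and $V_T\le V$, and also $D_T\le D$ on every run. An infinite budget imposes no constraint. We write

$$R_C=\sqrt{D(1+C)},\qquad R_V=\big(\tfrac32DTV\big)^{1/3}.$$

Identifying $\mathcal M_T$ raises two questions:

- How can we avoid cutting time into blocks, which loses constants in both lower and upper bounds?
- How can a master algorithm learn *when* the minimizers move, at a cost below the leading term?

All proofs are in the appendices.

### 3.1 LOWER BOUNDS

Given $v_2,\dots,v_T\ge0$, let $\delta(s,t)$ be the sum of $v_j$ over $\min(s,t)<j\le\max(s,t)$. For hidden orthonormal vectors $e_1,\dots,e_T$, consider

$$f_s(x)=\max\Big\{b_s,\ \max_{t\in[T]}\big[\sigma\langle e_t,x\rangle+a_t-\delta(s,t)\big]\Big\}.\tag{2}$$

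The offsets $\delta(s,t)$ make the function change slowly, and they keep future directions hidden.

**Lemma 1.** *Let $\sigma\in(0,1]$. Suppose that $a,b,h_1,\dots,h_T\in\mathbb R^T$ satisfy, for all $s,t$,*

$$\|h_s\|\le1,\qquad \sigma h_s(t)\ge a_t-b_s-\delta(s,t),\qquad \max\{|a_s-a_t|,|b_s-b_t|\}\le\delta(s,t).$$

*If $D\ge\sigma^2T$, $C\ge\sum_{s\ge2}\|h_s-h_{s-1}\|$ and $V\ge\sum_jv_j$, then $\mathcal M_T(D,C,V)\ge\sum_t(a_t-b_t)$.*

Choosing $h_s$ exponential, triangular, or triangular with exponential tails gives the following result.

**Theorem 1.** *Let $0<D\le T$, and let at least one of $C,V$ be finite.*

*(a) If $R_V\ge(3/2)^{1/3}R_C$, then $\mathcal M_T(D,C,V)\ge e^{-(1+C)/(2T)}R_C$.*

*(b) For every $\lambda\in[0,1]$, we have $\mathcal M_T(D,C,V)\ge R_\lambda/\sqrt{1+R_\lambda^2/(DT)}$, where*

$$R_\lambda=\min\Big\{\Big(\frac{2}{2+\lambda^3}\Big)^{1/3}R_V,\ \Big(\frac{3}{(2+\lambda^3)(2-\lambda)}\Big)^{1/4}\sqrt{DC}\Big\}.$$

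### 3.2 UPPER BOUNDS WITH KNOWN REGULARITY

Our base algorithm adds a linear filter of past gradients to an OGD iterate confined to a small ball. Adding iterates is an idea of Cutkosky [2019]. The constraint is handled by adding a normal vector to each gradient, similarly to Mhaisen and Iosifidis [2025].

> **Algorithm 1** Base Algorithm
>
> **Input:** positive semidefinite $K\in\mathbb R^{T\times T}$ with positive diagonal; radius $\rho$ and step size $\zeta$, both positive or both zero.
>
> Set $z_1=0$. For $t=1,\dots,T$:
> 1. Set $y_t=z_t-\sum_{s<t}K_{ts}\tilde g_s$ and $\mu_t=K_{tt}+\zeta$.
> 2. Receive $M_t$ and output $x_t=\Pi_{\mathcal X}(y_t-\mu_tM_t)$.
> 3. Receive $g_t$. Set $\tilde M_t=(y_t-x_t)/\mu_t$ and $\tilde g_t=g_t-M_t+\tilde M_t$.
> 4. Set $z_{t+1}=\Pi_{\rho\mathbb B}(z_t-\zeta\tilde g_t)$.

For $q_1,\dots,q_T\in\mathbb R^d$, let $\|q\|_K^2=\sum_{s,t}K_{st}\langle q_s,q_t\rangle$. A sequence $\bar u$ has *energy at most $E$* if $\sum_t\langle q_t,\bar u_t\rangle\le\sqrt E\,\|q\|_K$ for all $q$. In Lemmas 2–4, the inputs $g_t,M_t$ may be arbitrary vectors.

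**Lemma 2.** *Let $u_t=\bar u_t+\xi_t\in\mathcal X$, where $\bar u$ has energy at most $E$, $\|\xi_t\|\le\rho$, and $\xi$ has path-length $P_\xi$. Algorithm 1 satisfies*

$$\sum_t\langle g_t,x_t-u_t\rangle\le\frac12\sum_t\mu_t\|g_t-M_t\|^2+\frac E2+\frac{\rho^2+2\rho P_\xi}{2\zeta},$$

*with the last term omitted if $\rho=\zeta=0$.*

**Temporal Variability Bound.** Let $W$ be a doubly stochastic $T\times T$ matrix with rows $W_s$. We compare the learner with the averaged minimizers $u^W_t=\sum_sW_{st}x_s^*$. Define

$$\mathrm{Bias}(u)=\sum_t\big(f_t(u_t)-f_t(x_t^*)\big),\qquad \mathrm{cut}_j(W)=\sum_{\min(s,t)<j\le\max(s,t)}W_{st}.$$

**Lemma 3.** *For finite $D>0$ and $V\ge0$ there are $K$, $W$ and $A,B\ge0$, depending only on $(T,D,V)$, such that $A+B\le R_V+\sqrt{2D}$ and the following holds. If $\sum_t\|g_t-M_t\|^2\le D$ and $V_T\le V$, then Algorithm 1 with $\rho=\zeta=0$ satisfies*

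$$\sum_t\langle g_t,x_t-u^W_t\rangle\le A,\qquad\mathrm{Bias}(u^W)\le B.$$

*In particular, $\mathcal M_T(D,\infty,V)\le R_V+\sqrt{2D}$.*

Optimizing over $W$ turns out to be dual to optimizing the instance (2).

**Theorem 2.** *For every $T\ge2$ and finite $V\ge0$,*

$$\mathcal M_T(T,\infty,V)=\min_{W\text{ doubly stochastic}}\Big\{\sum_{s=1}^T\|W_s\|+V\max_{2\le j\le T}\mathrm{cut}_j(W)\Big\}.\tag{3}$$

*Algorithm 1 attains this value while ignoring the predictions.*

**Remark 1.** At $V=0$, formula (3) gives $\sqrt T$. Restarting every $\Delta$ iterations corresponds to a block-diagonal $W$ with objective about $T/\sqrt\Delta+V\Delta/2$, whose minimum is $\frac32T^{2/3}V^{1/3}$. Overlapping triangular windows replace $3/2$ by its cube root.

**Path-length Bound.** Here the right kernel measures time by the distance that the minimizer has traveled. Let $C_t$ be the path-length up to iteration $t$.

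**Lemma 4.** *Let $\eta\in(0,1/8]$, $D>0$, $\rho=\eta^2$ and $n_t=\lfloor C_t/\rho\rfloor$. Run Algorithm 1 with*

$$\kappa=\sqrt{(1+\rho n_T)/D},\qquad K_{st}=\kappa e^{-\rho|n_s-n_t|},\qquad\zeta=\eta\kappa .$$

*If $\sum_t\|g_t-M_t\|^2\le D$, then $\sum_t\langle g_t,x_t-x_t^*\rangle\le(1+3\eta)\sqrt{D(1+C_T)}$.*

### 3.3 FULLY ADAPTIVE BOUND

Lemma 4 requires the whole sequence $(n_t)$. Searching over it with optimistic Hedge would add a term of order $\sqrt{D_TC_T\ln T}$, which exceeds the bound we seek. Instead we use the fact that the regret against a minimizer is nonnegative at every iteration, so it can absorb the second-order error of the master.

The master below combines the Prod update [Cesa-Bianchi et al., 2007] with curved surrogate losses in the manner of MetaGrad [van Erven and Koolen, 2016]. Sakaue et al. [2025] use nonnegativity similarly in inverse optimization.

> **Algorithm 2** Master Algorithm
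>
> **Input:** $\eta\in(0,1/8]$; $N$ copies of Algorithm 1; a positive probability vector $p_1$.
>
> For $t=1,\dots,T$:
> 1. Send $M_t^i=\alpha_t^iM_t$ to copy $i$, receive $x_t^i$, and play $x_t=\sum_ip_t^ix_t^i$. Choose the scalars so that $\alpha_t^i=1/(1+\eta\langle M_t,x_t-x_t^i\rangle)$ for all $i$.
> 2. Observe $g_t$ and set $\ell_t^i=\langle g_t,x_t-x_t^i\rangle$.
> 3. Send $g_t^i=g_t/(1+\eta\ell_t^i)$ to copy $i$, and set $p_{t+1}^i=p_t^i(1+\eta\ell_t^i)$.

**Lemma 5.** *The scalars in step 1 exist, and $\|g_t^i-M_t^i\|\le(1-2\eta)^{-2}\|g_t-M_t\|$. For every $i$ and all $u_1,\dots,u_T\in\mathcal X$,*

$$(1-2\eta)\,\mathbf{Reg}_T^d\le\sum_t\langle g_t^i,x_t^i-u_t\rangle+(1+2\eta)\,\mathrm{Bias}(u)+\frac1\eta\ln\frac1{p_1^i}.$$

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that a deterministic learner, given only $T$, $\varepsilon$ and $\mathcal X$, satisfies both of the following bounds on every instance:*

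$$\mathbf{Reg}_T^d\le(1+\varepsilon)\sqrt{D_T(1+C_T)}+c_\varepsilon(1+C_T)\ln T,$$

$$\mathbf{Reg}_T^d\le(1+\varepsilon)\Big[\big(\tfrac32D_TTV_T\big)^{1/3}+\sqrt{2D_T}\Big]+c_\varepsilon\ln T.$$

**Remark 2.** This learner uses exponentially many base algorithms and, when $M_t\ne0$, a fixed point. It shows what the feedback permits and is not a practical method. With known $D$ and $V$, the learner of Lemma 3 needs one projection and $O(Td)$ arithmetic operations per iteration.

**Corollary 1.** *Let $T\to\infty$, with budgets depending on $T$ and $0<D\le T$. Write $\mathcal M=\mathcal M_T(D,C,V)$.*

*(i) If $(1+C)\ln^2T=o(D)$ and $R_V\ge(3/2)^{1/3}R_C$, then $\mathcal M=(1+o(1))R_C$.*

*(ii) If $\sqrt D=o(R_V)$, $R_V=o(\sqrt{DT})$ and $R_V\le(3/4)^{1/4}\sqrt{DC}$, then $\mathcal M=(1+o(1))R_V$.*

*(iii) If $C\to\infty$, $C\ln^2T=o(D)$ and $\sqrt D=o(R_V)$, then*

$$(16/17)^{1/3}-o(1)\le\frac{\mathcal M}{\min\{R_C,R_V\}}\le1+o(1).$$

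The upper bounds follow from Theorem 3 and Lemma 3. The lower bounds are, respectively, Theorem 1(a), Theorem 1(b) with $\lambda=0$, and Theorem 1(b) with $\lambda=1/2$.

### 3.4 COMPARISON WITH PRECEDING WORK

In the regimes above, the bound of Zhang et al. [2020] has the optimal order for the feedback it uses. Their path-length argument applies to arbitrary comparators. No argument with that property can reach the constant $1$.

**Proposition 1.** *Let $\mathcal X=\mathbb B$ in any dimension, $M_t=0$, $P\to\infty$ and $P=o(T)$. For every learner there are linear losses and comparators $u_t\in\mathbb B$ of path-length at most $P$ such that*

$$\mathbb E\sum_t\big(f_t(x_t)-f_t(u_t)\big)\ge(1-o(1))\sqrt{2TP}.$$

*Conversely, OGD tuned to $P$ has regret at most $\sqrt{T(1+2P)}$ against all such comparators.*

The two notions of dynamic regret therefore have the same dimension-free order and different leading constants.

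## 4 CONCLUSION

We have identified the best leading constants in the fully adaptive dynamic regret bound with one subgradient per iteration, and the exact minimax regret under a variability budget alone. The lower bounds against minimizers use nonsmooth losses on a high-dimensional Euclidean ball, so they do not preclude better rates with smoothness or in fixed dimension. We leave open the gap of about 2% in Corollary 1(iii), and whether an efficient learner can attain the path-length constant.

## A PROOFS OF THE LOWER BOUNDS

*Proof of Lemma 1.* Fix $\gamma>0$ and $d>T$. Let $e_1,\dots,e_T$ be a uniformly random orthonormal system in $\mathbb R^d$. Use the losses (2) with $a_t$ replaced by $a_t-3\gamma t$, and set $M_t=0$. The oracle returns the gradient of the first maximizing piece, with the constant piece listed first.

**Budgets.** All subgradients have norm at most $\sigma$, so $D_T\le\sigma^2T$. Each piece changes by at most $v_s$ between iterations $s-1$ and $s$, so $V_T\le V$. At $x_s^*=-\sum_th_s(t)e_t\in\mathbb B$, every piece is at most $b_s$. Hence $x_s^*$ is a minimizer with value $b_s$, and $C_T\le C$.

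**Regret.** Consider an auxiliary run in which iteration $s$ is answered using only the constant piece and the pieces $t\le s$. In this run, $x_s$ depends only on $e_1,\dots,e_{s-1}$ and the learner's randomness. Given these, each $e_t$ with $t\ge s$ is uniform on the unit sphere of a subspace of dimension $d-s+1$. Thus $\mathbb E\langle e_t,x_s\rangle^2\le1/(d-T)$. With probability at least $1-T^2/(\gamma^2(d-T))$,

$$|\langle e_t,x_s\rangle|\le\gamma\qquad\text{for all }t\ge s .$$

On this event, piece $s$ at $x_s$ is at least $a_s-3\gamma s-\gamma$. Every piece $t>s$ is at most $a_s-3\gamma s-2\gamma$, because $a_t-\delta(s,t)\le a_s$. By induction, the true run coincides with the auxiliary run, and its regret is at least $\sum_s(a_s-b_s)-4\gamma T^2$. Off the event, the regret is nonnegative. Fix a system $(e_t)$ that achieves at least the average regret, let $d\to\infty$, and then let $\gamma\to0$. □

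For deterministic learners, $d=2T$ and $\gamma=0$ suffice: choose $e_s$ orthogonal to $x_1,\dots,x_s,e_1,\dots,e_{s-1}$ during the auxiliary run.

*Proof of Theorem 1.* We apply Lemma 1 with $\sigma=\sqrt{D/T}$, $a=0$ and constant $b$.

**Part (a).** Let $\theta=(1+C)/T$. For $y\in[0,1+C]$, let $\tau(y)$ be the projection of $y-\frac12$ onto $[0,C]$, and put $\tau_t=\tau(\theta(t-\frac12))$. For every $z\in[0,C]$,

$$\int_0^{1+C}e^{-2|z-\tau(y)|}dy=\tfrac12e^{-2z}+\tfrac12e^{-2(C-z)}+\int_0^Ce^{-2|z-y|}dy=1 .$$

Since $|\tau(y)-\tau_t|\le\theta/2$ on $[\theta(t-1),\theta t]$, it follows that $\sum_te^{-2|z-\tau_t|}\le e^\theta/\theta$.

Put $r=\sqrt\theta\,e^{-\theta/2}$. The curve $\Gamma(z)=(re^{-|z-\tau_t|})_{t\in[T]}$ has norm at most 1 on $[0,C]$. Each coordinate satisfies $|\Gamma_t'|=\Gamma_t$ almost everywhere, so the speed is also at most 1. Hence the vectors $h_s=\Gamma(\tau_s)$ have path-length at most $C$.

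Moreover $h_s(t)\ge r(1-\theta|s-t|)$, so we may take $b_s=-\sigma r$ and $v_j=\sigma r\theta$. Then

$$\sum_jv_j\le\sigma T\theta^{3/2}=R_C^3/(DT)\le V.$$

Lemma 1 gives the lower bound $\sigma Tr=e^{-\theta/2}R_C$.

**Part (b).** Assume $R_\lambda>0$. Put

$$r=R_\lambda/\sqrt{DT},\qquad v=r^3(2+\lambda^3)/3,\qquad k_0=(1-\lambda)r/v .$$

Let $H(k)=r-v|k|$ for $|k|\le k_0$. For $|k|>k_0$, let $H(k)=\lambda r\exp(-v(|k|-k_0)/(\lambda r))$, read as zero if $\lambda=0$. Then $H(k)\ge r-v|k|$ on $\mathbb R$, and

$$\int H^2=\frac{r^3(2+\lambda^3)}{3v}=1,\qquad\int(H')^2=vr(2-\lambda).$$

Since $H$ is nonincreasing in $|k|$, we have $\sum_{k\in\mathbb Z}H(k)^2\le1+r^2$. By Cauchy–Schwarz, $\sum_{k\in\mathbb Z}(H(k)-H(k-1))^2\le\int(H')^2$.

With $c=(1+r^2)^{-1/2}$, take $h_s(t)=cH(t-s)$, $b_s=-c\sigma r$ and $v_j=c\sigma v$. The definition of $R_\lambda$ gives

$$\sum_jv_j\le\frac{(2+\lambda^3)R_\lambda^3}{3DT}\le V,\qquad\sum_{s\ge2}\|h_s-h_{s-1}\|\le\frac{R_\lambda^2}{D}\sqrt{\frac{(2+\lambda^3)(2-\lambda)}3}\le C.$$

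Lemma 1 gives the lower bound $c\sigma Tr=cR_\lambda$. □

## B PROOFS FOR THE BASE ALGORITHM

*Proof of Lemma 2.* The vector $\tilde g_t-g_t=(y_t-\mu_tM_t-x_t)/\mu_t$ is an outer normal to $\mathcal X$ at $x_t$. Therefore

$$\langle g_t,x_t-u_t\rangle\le\langle\tilde g_t,x_t-u_t\rangle=\Big\langle\tilde g_t,-\sum_{s<t}K_{ts}\tilde g_s-\bar u_t\Big\rangle+\langle\tilde g_t,z_t-\xi_t\rangle-\mu_t\langle\tilde g_t,\tilde M_t\rangle .$$

The first terms on the right sum to at most

$$\tfrac12\sum_tK_{tt}\|\tilde g_t\|^2-\tfrac12\|\tilde g\|_K^2+\sqrt E\|\tilde g\|_K\le\tfrac12\sum_tK_{tt}\|\tilde g_t\|^2+\tfrac E2 .$$

The second terms vanish if $\rho=\zeta=0$. Otherwise, nonexpansiveness of the projection gives

$$2\zeta\langle\tilde g_t,z_t-\xi_t\rangle\le\zeta^2\|\tilde g_t\|^2+\|z_t-\xi_t\|^2-\|z_{t+1}-\xi_t\|^2.$$

The differences of squares sum to $2\langle z_{T+1},\xi_T\rangle-\|z_{T+1}\|^2-2\sum_{t\ge2}\langle z_t,\xi_t-\xi_{t-1}\rangle$. Hence

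$$\sum_t\langle\tilde g_t,z_t-\xi_t\rangle\le\frac\zeta2\sum_t\|\tilde g_t\|^2+\frac{\rho^2+2\rho P_\xi}{2\zeta}.\tag{4}$$

Add the two bounds and use $\|\tilde g_t\|^2-2\langle\tilde g_t,\tilde M_t\rangle\le\|\tilde g_t-\tilde M_t\|^2=\|g_t-M_t\|^2$. □

*Proof of Lemma 3.* **General matrices.** For any doubly stochastic $W$ and $\kappa_1,\dots,\kappa_T>0$, let $K=W^\top\mathrm{diag}(\kappa_s)W$. By Cauchy–Schwarz,

$$\sum_t\langle q_t,u_t^W\rangle\le\sum_s\Big\|\sum_tW_{st}q_t\Big\|\le\Big(\sum_s\kappa_s^{-1}\Big)^{1/2}\|q\|_K .$$

Lemma 2 therefore gives

$$\sum_t\langle g_t,x_t-u_t^W\rangle\le\frac12\sum_tK_{tt}\|g_t-M_t\|^2+\frac12\sum_s\kappa_s^{-1}.\tag{5}$$

By convexity and double stochasticity,

$$\mathrm{Bias}(u^W)\le\sum_{s,t}W_{st}\big(f_t(x_s^*)-f_s(x_s^*)\big)\le V_T\max_j\mathrm{cut}_j(W).\tag{6}$$

When the $g_t$ are subgradients at $x_t$, the regret is at most the sum of the left sides of (5) and (6).

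**The window.** Suppose $V>0$. Write $S_p=\sum_{k\in\mathbb Z}(L-|k|)_+^p$, and choose the real number $L>0$ with $S_2=DT/V^2$. The trapezoid rule overestimates integrals of convex functions, so $S_1\ge L^2$ and $S_2\ge2L^3/3$. In particular, $VL\le R_V$.

If $L>T$ or $V=0$, take $W_{st}=1/T$ and $\kappa_s=T/\sqrt D$. Then $A=\sqrt D$ and $B=VT\le R_V$ suffice.

Otherwise, let $w(k)=(L-|k|)_+/S_1$. Let $\pi:\mathbb Z\to[T]$ be the $2T$-periodic map that is the identity on $[T]$ and satisfies $\pi(k)=\pi(1-k)$. Define

$$W_{st}=\sum_{k:\,\pi(s+k)=t}w(k).$$

This matrix is symmetric and its rows sum to one.

**The cuts.** Fix $k>0$. The walks from $s$ to $s+k$ and from $s$ to $s-k$, for $s\in[T]$, have the same images under $\pi$ as the $2T$ forward arcs of length $k$ in the cycle $\mathbb Z_{2T}$. These arcs cover each edge of the cycle $k$ times, and the edge $\{j-1,j\}$ has two preimages. Consequently

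$$\mathrm{cut}_j(W)\le\sum_{k>0}2k\,w(k)=L-S_2/S_1,$$

and we may take $B=V(L-S_2/S_1)$.

**The diagonal.** Since $L\le T$, each $W_{st}$ has at most two nonzero summands. It has at most one if $L\le s\le T+1-L$. Set $\kappa_s=\kappa$ on these rows and $\kappa_s=\kappa/2$ on the others, of which there are at most $2L$. Then

$$K_{tt}\le\kappa\sum_s\sum_{k:\,\pi(s+k)=t}w(k)^2=\kappa\|w\|^2,\qquad\sum_s\kappa_s^{-1}\le\frac{T+2L}\kappa .$$

Optimizing $\kappa$ in (5) gives $A=\|w\|\sqrt{D(T+2L)}$. Now $\|w\|\sqrt{DT}=VS_2/S_1$ and $\|w\|^2\le w(0)\le1/L$. Hence $A+B\le VL+\sqrt{2D}\le R_V+\sqrt{2D}$. □

*Proof of Theorem 2.* **Upper bound.** Run Algorithm 1 with zero predictions and $\kappa_s=1/\|W_s\|$. Both $\sum_tK_{tt}$ and $\sum_s\kappa_s^{-1}$ equal $\sum_s\|W_s\|$, so (5) and (6) give the claim.

**Lower bound.** By the minimax theorem, there is $v\ge0$ with $\sum_jv_j=V$ for which the right side of (3) equals the minimum of

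$$F(W)=\sum_s\|W_s\|+\sum_{s,t}W_{st}\,\delta(s,t)$$

over doubly stochastic matrices. Let $W$ be a minimizer and put $h_s=W_s/\|W_s\|$. The function $F$ is differentiable at $W$ and the constraints are linear. The Karush–Kuhn–Tucker conditions thus give $a,b\in\mathbb R^T$ with $h_s(t)+\delta(s,t)\ge a_t-b_s$, with equality whenever $W_{st}>0$. It follows that

$$h_s(t)=\big(a_t-b_s-\delta(s,t)\big)_+,\qquad F(W)=\sum_t(a_t-b_t).$$

Suppose $a_t-a_{t'}>\delta(t,t')$. By the triangle inequality, $h_s(t)\ge h_s(t')$ for all $s$, strictly whenever $h_s(t')>0$. Column $t$ of $W$ then has a larger sum than column $t'$, which is impossible.

Likewise, $b_{s'}-b_s>\delta(s,s')$ would give $\|h_s\|>\|h_{s'}\|$, although both norms equal 1. All the conditions of Lemma 1 therefore hold with $\sigma=1$. □

*Proof of Lemma 4.* Let $\Gamma$ parametrize the polygonal path through $x_1^*,\dots,x_T^*$ by arc length. Put $\tau_t=\rho n_t$, $\Lambda=\tau_T\le C_T$, $\bar u_t=\Gamma(\tau_t)$ and $\xi_t=x_t^*-\bar u_t$. Then $\|\xi_t\|\le\rho$ and $P_\xi\le C_T+\Lambda\le2\Lambda+\rho$.

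Extend the curve by $\Gamma(y)=e^y\Gamma(0)$ for $y<0$, and let $\phi_t(y)=e^{y-\tau_t}\mathbf 1[y\le\tau_t]$. Direct integration gives

$$K_{st}=2\kappa\int\phi_s\phi_t,\qquad\bar u_t=\int_{-\infty}^{\Lambda}\phi_t\,(\Gamma+\Gamma'),$$

$$\int_{-\infty}^\Lambda\|\Gamma+\Gamma'\|^2=\|\Gamma(0)\|^2+\|\Gamma(\Lambda)\|^2+\int_0^\Lambda\big(\|\Gamma\|^2+\|\Gamma'\|^2\big)\le2(1+\Lambda).$$

By Cauchy–Schwarz, $\bar u$ has energy at most $(1+\Lambda)/\kappa$. Also $\rho^2+2\rho P_\xi\le4\eta^2(1+\Lambda)$. Lemma 2 now gives the bound

$$\frac{(1+\eta)\kappa D}2+\frac{(1+4\eta)(1+\Lambda)}{2\kappa}=\big(1+\tfrac52\eta\big)\sqrt{D(1+\Lambda)}.\qquad\square$$

## C PROOF OF THEOREM 3

*Proof of Lemma 5.* Each $x_t^i$ is a continuous function of $\alpha_t^i$, and $\|x_t-x_t^i\|\le2$. The equations in step 1 therefore define a continuous self-map of $[(1+2\eta)^{-1},(1-2\eta)^{-1}]^N$. Brouwer's theorem provides a solution.

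With $z=x_t-x_t^i$, the vectors $g_t^i$ and $M_t^i$ are the images of $g_t$ and $M_t$ under $g\mapsto g/(1+\eta\langle g,z\rangle)$. On $\mathbb B$, the Jacobian of this map has norm at most

$$(1-2\eta)^{-1}+2\eta(1-2\eta)^{-2}=(1-2\eta)^{-2},$$

which proves the bound on $\|g_t^i-M_t^i\|$.

Let $\psi(\ell)=\eta^{-1}\ln(1+\eta\ell)$. On $[-2,2]$ it is increasing, concave and at least $\ell-\eta\ell^2$. Since $\sum_ip_t^i\ell_t^i=0$, each $p_t$ is a probability vector. Hence $\sum_t\psi(\ell_t^i)\le\eta^{-1}\ln(1/p_1^i)$. By concavity,

$$\psi(\langle g_t,x_t-u_t\rangle)\le\psi(\ell_t^i)+\langle g_t^i,x_t^i-u_t\rangle .$$

Put $\Delta_t=f_t(x_t)-f_t(x_t^*)$ and $\beta_t=f_t(u_t)-f_t(x_t^*)$. Both lie in $[0,2]$, and $\langle g_t,x_t-u_t\rangle\ge\Delta_t-\beta_t$. Therefore

$$\psi(\langle g_t,x_t-u_t\rangle)\ge\Delta_t-\beta_t-2\eta(\Delta_t+\beta_t).$$

Combine the last two displays and sum over $t$. □

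*Proof of Theorem 3.* Adding constants to the losses changes neither the run nor the regret. Choose them so that the range of each $f_t-f_{t-1}$ is centered at zero. This does not increase $V_T$, and it ensures $V_T\le2T$. Also $D_T\le4T$.

**The pool.** Let $\mathcal G$ be the set of integer powers of $1+\eta$ in $[T^{-2},16T]$. Run Algorithm 2 with two families of base algorithms, each of total initial weight $1/2$.

- The first family contains the algorithm of Lemma 3 for each $(D,V)\in\mathcal G^2$, with uniform weights.
- The second contains the algorithm of Lemma 4 for each $D\in\mathcal G$ and each integer sequence $0=n_1\le\dots\le n_T\le2T/\eta^2$. Its weight is divided equally among the pairs $(D,n_T)$, and then among the at most $T^{n_T}$ sequences with that endpoint.

Let $\hat D$ be the smallest element of $\mathcal G$ that is at least $(1-2\eta)^{-4}D_T$. Let $\hat V$ be the smallest that is at least $V_T$. Both exist because $\eta\le1/8$, and

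$$\hat D\le(1+O(\eta))D_T+2T^{-2},\qquad\hat V\le(1+\eta)V_T+2T^{-2}.$$

By Lemma 5, the inputs of every base algorithm have total squared prediction error at most $\hat D$.

**Path-length Bound.** Apply Lemma 5 with $u_t=x_t^*$ to the member of the second family with parameters $\hat D$ and $n_t=\lfloor C_t/\eta^2\rfloor$. Lemma 4 gives

$$(1-2\eta)\mathbf{Reg}_T^d\le(1+3\eta)\sqrt{\hat D(1+C_T)}+\eta^{-3}C_T\ln T+O_\eta(\ln T).$$

**Temporal Variability Bound.** Apply Lemma 5 with $u=u^W$ to the member of the first family with parameters $(\hat D,\hat V)$. Lemma 3 gives

$$(1-2\eta)\mathbf{Reg}_T^d\le(1+2\eta)\Big[\big(\tfrac32\hat DT\hat V\big)^{1/3}+\sqrt{2\hat D}\Big]+O_\eta(\ln T).$$

Since $C_T$, $D_T$ and $V_T$ are $O(T)$, the terms $2T^{-2}$ contribute $O(1)$ to each bound. Taking $\eta$ to be a sufficiently small multiple of $\min\{\varepsilon,1\}$ completes the proof. □

## D PROOF OF PROPOSITION 1

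*Proof.* The upper bound is the OGD inequality (4) with $\rho=1$, $\tilde g_t=g_t$, $\xi_t=u_t$ and $\zeta=\sqrt{(1+2P)/T}$.

The lower bound uses the alternating stopping times from the theory of truncated variation [Łochowski and Miłoś, 2013]. Let $S$ be a simple random walk, let $e$ be a unit vector, and set $f_t(x)=-(S_t-S_{t-1})\langle e,x\rangle$. Every learner has expected loss zero. Put $n=\lfloor P/2\rfloor$, and let $m$ be the largest integer with $nm(m+1)\le(1-n^{-1/4})T$. Then $m\sim\sqrt{T/n}$.

Set $t_0=s_0=0$. Phase $j$ starts at $t_{j-1}$ and ends at the first time $t_j$ at which $(-1)^{j-1}S$ is $m$ below its maximum over the phase. Let $s_j$ be the first time this maximum is attained, and let $Y_j$ be its height above the starting value. By the strong Markov property, the pairs $(Y_j,t_j-t_{j-1})$ are independent and identically distributed.

Gambler's ruin gives $\Pr(Y_j\ge k)=(m/(m+1))^k$, so $Y_j$ has mean $m$ and variance $m(m+1)$. In any $m^2$ steps, the signed walk falls by at least $m$ with probability bounded below by an absolute constant. The phase length thus has second moment $O(m^4)$. By Wald's second identity, its mean is $\mathbb E(Y_j-m)^2=m(m+1)$. Chebyshev's inequality now shows that, with probability $1-o(1)$,

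$$t_n\le T\qquad\text{and}\qquad\sum_{j\le n}Y_j\ge(1-n^{-1/4})nm .$$

On this event, let $u_t=(-1)^{j-1}e$ for $s_{j-1}<t\le s_j$ and $j\le n$, and let $u_t=0$ afterwards. The path-length is at most $2n-1\le P$, and the comparator's loss is $-\sum_{j\le n}Y_j-(n-1)m$. Off the event, take $u\equiv0$. The expected regret is at least $(2-o(1))nm=(1-o(1))\sqrt{2TP}$, and some realization of $S$ achieves at least this average. □
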